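# Short Proofs for Data-Driven Control of Continuous-Time LTI Systems via Non-Minimal Realizations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bosso, Borghesi, Iannelli, Notarstefano, and Teel showed that a controllable and observable continuous-time plant can be stabilized from one noise-free input-output trajectory by solving a linear matrix inequality (LMI). Their theorem requires that the data filter define a canonical non-minimal realization and that the sampled data have full row rank. This article gives a short, self-contained proof under the same hypotheses. The proof moves the unknown initial state of the plant into the filter, where it produces known modes. A second argument, a dimension count, yields the existence and the controllability of the realization for plants with uniform observability index. The same tools give the companion results on output regulation, under non-resonance with a known neutrally stable exosystem, and on the loss of rank caused by filters of excessive order.

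**Index Terms.** Data-driven control, non-minimal realizations, linear matrix inequalities, output regulation.

## I. Introduction

Designing a continuous-time controller from input-output data is difficult because neither the state nor any derivative is measured. Bosso et al. [1] resolve this by passing the data through a stable filter and designing a feedback from the filter state. Their algorithm is brief, but its justification uses a good deal of structure theory. We show that elementary linear algebra is enough, after reviewing the existing arguments.

*Direct Data-Driven Control via LMIs:* The parameterization of a closed loop by data matrices is due to De Persis and Tesi [2]. Hu et al. [3] cancel signals with known modes by adding an equality constraint. Filters were combined with such LMIs in [4] for state feedback and for single-input single-output (SISO) plants, and in [1] for multi-input multi-output (MIMO) plants. The extensions to noisy data [5] and to arbitrary observability indices [6] invoke structural results of [1]. Possieri [7] gives a separate analysis for a related algorithm, based on canonical coordinates, an explicit reachability matrix, and a Kalman decomposition.

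*Filters and Non-Minimal Realizations:* Expressing the state through filtered inputs and outputs is classical [8], [9]. So is the use, in SISO adaptive identification, of the linear independence of the transfer functions to the filter states [10]. For filters whose order equals that of the plant, Chen et al. [11] count the independent filter states using polynomial row spaces. Related rank questions arise in discrete time [12].

We borrow two further observations. The first is that a state-feedback gain of the plant lifts to the filter state [13], which Lin et al. [14, Lem. 6] use to prove stabilizability. The second, noted for a particular filter in [6, Rem. 4], is that the filter tracks a suitably initialized non-minimal realization with an error governed by the filter matrix alone.

*Article Contribution:* The algorithms and the results are those of [1]. The contribution lies in the proofs, which use no result of that paper.

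*1)* We prove the main stabilization theorem [1, Thm. 1] for every canonical non-minimal realization of a minimal plant. One identity, (6) below, handles both the recorded data and the closed loop. The observer error matrix, on which the proof in [1] depends, never appears.

*2)* We deduce the regulation theorem [1, Thm. 2] in the same way, under its non-resonance assumption.

*3)* For minimal plants with uniform observability index, we replace the two long proofs of [1, Thms. 3 and 4] by one dimension count. Linear independence gives controllability, and spanning gives existence. The same computation gives the rank test of [1, Thm. 5].

| Step | Tools in [1] | Here |
|---|---|---|
| Stabilizability | Kalman decomposition, unobservable modes | Lemma 1(b) |
| Unknown initial state, closed-loop stability | Generalized eigenvectors of the error matrix, commutant of a cyclic matrix | Lemma 1(a) |
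| Existence of the realization | Multivariable observer form, blockwise commutant equations | Lemma 2 |
| Its controllability | Structure theorems, coprime fractions, unimodular reductions | Lemma 2 |

*Article Organization:* Section II states the problems. Sections III and IV contain the whole proof of the main theorem. Section V treats regulation, and Section VI constructs the realizations. An example and conclusions follow.

*Notation:* We write $\sigma(M)$ for the spectrum of $M$, $m_M$ for its minimal polynomial, and $\partial=d/dt$. Linear independence is always over $\mathbb R$, and inputs are locally integrable. A *companion pair* of $s^k+\theta_{k-1}s^{k-1}+\dots+\theta_0$ consists of the matrix with ones on the superdiagonal and last row $-[\theta_0\ \cdots\ \theta_{k-1}]$, and a vector $\operatorname{col}(0,\dots,0,\omega)$ with $\omega\ne0$. Such a pair is controllable.

Besides the Cayley–Hamilton theorem, we use these textbook facts [15].

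- **(S1)** $(M,J)$ is controllable if and only if the rows of $e^{Mt}J$, or equivalently those of $(sI-M)^{-1}J$, are linearly independent functions.
- **(S2)** If $(M,J)$ is controllable, then $M+JK$ is Hurwitz for some $K$.
- **(S3)** $M$ is Hurwitz if and only if $M\mathcal P+\mathcal PM^\top\prec0$ for some $\mathcal P=\mathcal P^\top\succ0$.
- **(S4)** $(M,J)$ is controllable if and only if no left eigenvector of $M$ annihilates $J$. The dual test shows that output injection preserves observability.

## II. Problem Statement

### A. Data-Driven Stabilization

The plant is
$$\dot x=Ax+Bu,\qquad y=Cx,\tag{1}$$
with $x\in\mathbb R^n$, $u\in\mathbb R^m$, $y\in\mathbb R^p$, and unknown matrices.

**Assumption 1.** The plant is minimal: $(A,B)$ is controllable and $(C,A)$ is observable.

One trajectory $(u,y)$, with unknown $x(0)$, is recorded on $[0,\tau]$. From it we seek a dynamic output feedback that makes the closed loop globally exponentially stable.

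### B. Data-Driven Output Regulation

In the second problem, both the experiment and the closed loop involve an unmeasured signal $w$:
$$\dot x=Ax+Bu+Pw,\qquad y=Cx+Qw,\qquad \dot w=Sw.\tag{2}$$
Only $S$ is known, and the roots of $m_S$ are simple and lie on the imaginary axis. Let $e$ collect the first $q$ entries of $y$, and let $C_e$ collect the first $q$ rows of $C$.

**Assumption 2.** The matrix $\begin{bmatrix}A-\lambda I&B\\ C_e&0\end{bmatrix}$ has full row rank for every $\lambda\in\sigma(S)$.

The controller must give global exponential stability when $w=0$, and $e(t)\to0$ for all initial conditions, including that of $w$.

## III. Canonical Non-Minimal Realizations

The designer chooses $F$, $G$, $L$ and runs the filter
$$\dot{\hat\zeta}=F\hat\zeta+Gu+Ly,\qquad\hat\zeta\in\mathbb R^\mu.\tag{3}$$

**Definition 1** ([1]). Suppose that $F$ is Hurwitz and that some $\Pi$, $H$ satisfy
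$$\Pi(F+LH)=A\Pi,\qquad \Pi G=B,\qquad H=C\Pi.\tag{4}$$
Then the system
$$\dot\zeta=(F+LH)\zeta+Gu,\tag{5}$$
with output $H\zeta$, is a *canonical non-minimal realization* of (1). It is *strong* if $(F+LH,G)$ is controllable.

The matrices $\Pi$ and $H$ are unknown and serve only in the analysis.

**Lemma 1.** *Let Assumption 1 hold, and let (5) be a canonical non-minimal realization.*

*(a) $\Pi$ is onto, and for every solution of (1) and (3) there is $z\in\mathbb R^\mu$ such that*
$$x(t)=\Pi\big(\hat\zeta(t)+e^{Ft}z\big).\tag{6}$$

*(b) $F+LH+GK$ is Hurwitz for some $K$.*

*Proof.* (a) By (4), the image of $\Pi$ is $A$-invariant and contains the image of $B$. By controllability, it is $\mathbb R^n$. We may therefore solve (5) from an initial state with $\Pi\zeta(0)=x(0)$. By (4), $\Pi\zeta$ solves (1), so $\Pi\zeta=x$ and $H\zeta=y$. Thus $\zeta$ and $\hat\zeta$ both solve (3), and their difference has the form $e^{Ft}z$.

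(b) Choose $K_0$ with $A+BK_0$ Hurwitz, and set $K=K_0\Pi$. Let $(F+LH+GK)v=\lambda v$ with $v\neq0$. Multiplying by $\Pi$ gives $(A+BK_0)\Pi v=\lambda\Pi v$. If $\Pi v\ne0$, then $\lambda\in\sigma(A+BK_0)$. Otherwise $Hv=0$ and $Kv=0$, so $\lambda\in\sigma(F)$. □

## IV. Data-Driven Stabilization

We restate the procedure of [1]. The sampling instants $t_1,\dots,t_N\in[0,\tau]$ are arbitrary. The *batch* of a signal $f$ is $[f(t_1)\ \cdots\ f(t_N)]$.

**Algorithm 1 (Stabilization).**

1. *Tuning.* Take $F$, $G$, $L$ that define a canonical non-minimal realization of (1). Let $(F_0,G_0)$ be a companion pair of $m_F$, and let $\delta=\deg m_F$.
2. *Batches.* Run (3) on the data from $\hat\zeta(0)=0$, and set $\chi(t)=e^{F_0t}G_0$. Let $\mathcal U$, $\mathcal X$, $\mathcal Z$, $\dot{\mathcal Z}$ be the batches of $u$, $\chi$, $\hat\zeta$, and the right-hand side of (3).
3. *Gain.* Find $\mathcal P=\mathcal P^\top\succ0$ and $\mathcal Q$ such that
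$$\mathcal X\mathcal Q=0,\qquad\mathcal Z\mathcal Q=\mathcal P,\qquad\dot{\mathcal Z}\mathcal Q+(\dot{\mathcal Z}\mathcal Q)^\top\prec0,\tag{7}$$
and set $K=\mathcal U\mathcal Q\mathcal P^{-1}$.
4. *Deployment.* From any initial state, apply
$$\dot\xi=(F+GK)\xi+Ly,\qquad u=K\xi.\tag{8}$$

**Theorem 1** ([1, Thm. 1]). *Under Assumption 1, Algorithm 1 has the following properties.*

1. *If $\operatorname{col}(\mathcal X,\mathcal Z,\mathcal U)$ has full row rank $\delta+\mu+m$, then (7) is feasible.*
2. *For every solution of (7), $F+LH+GK$ is Hurwitz, and the closed loop (1), (8) is globally exponentially stable.*

*Proof.* By (S1), the entries of $\chi$ are $\delta$ independent solutions of the scalar equation $m_F(\partial)f=0$. This equation has order $\delta$, so they span its solutions. The entries of $He^{Ft}z$ are among these solutions. Multiplying (6) by $C$ therefore gives $y=H\hat\zeta+D\chi$ for a constant matrix $D$, and hence
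$$\dot{\mathcal Z}=(F+LH)\mathcal Z+G\mathcal U+LD\mathcal X.$$
Whenever the two equalities in (7) hold and $K=\mathcal U\mathcal Q\mathcal P^{-1}$, it follows that
$$\dot{\mathcal Z}\mathcal Q=(F+LH+GK)\mathcal P.\tag{9}$$
The inequality in (7) is then the Lyapunov inequality (S3) for $F+LH+GK$.

*1)* Take $K$ from Lemma 1(b) and a corresponding $\mathcal P$ from (S3). By the rank condition, some $\mathcal Q$ satisfies $\operatorname{col}(\mathcal X,\mathcal Z,\mathcal U)\mathcal Q=\operatorname{col}(0,\mathcal P,K\mathcal P)$. By (9), this pair solves (7).

*2)* By (9) and (S3), $F+LH+GK$ is Hurwitz. Along any closed-loop solution, $\xi$ solves (3). Thus (6) gives a vector $z$ with
$$\dot\xi=(F+LH+GK)\xi+LHe^{Ft}z,\qquad x=\Pi(\xi+e^{Ft}z).$$
Since $F$ is also Hurwitz, $\xi\to0$ and $x\to0$. A linear time-invariant system whose solutions all tend to zero is globally exponentially stable. □

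## V. Data-Driven Output Regulation

Let $(S_0,\Gamma_0)$ be a companion pair of $m_S$, with $d=\deg m_S$ and with $\omega\neq0$ the last entry of $\Gamma_0$. The classical internal model [16], [17] is
$$\dot\eta=\Phi\eta+\Gamma e,\qquad\Phi=I_q\otimes S_0,\qquad\Gamma=I_q\otimes\Gamma_0.\tag{10}$$

**Algorithm 2 (Output Regulation).** Apply Algorithm 1 to data from (2), with three changes.

1. Run (10) from $\eta(0)=0$. Let $\mathcal Z$ be the batch of $\xi=\operatorname{col}(\hat\zeta,\eta)$, and $\dot{\mathcal Z}$ that of the right-hand sides of (3) and (10).
2. Use $\chi(t)=\operatorname{col}(e^{S_0t}\Gamma_0,\,e^{F_0t}G_0)$.
3. Deploy (3) and (10) with $u=K\xi$.

In terms of $\rho=y-H\hat\zeta$, equations (3) and (10) read
$$\dot\xi=A_a\xi+B_au+L_a\rho,\tag{11}$$
where
$$A_a=\begin{bmatrix}F+LH&0\\ \Gamma C_e\Pi&\Phi\end{bmatrix},\qquad B_a=\begin{bmatrix}G\\0\end{bmatrix},\qquad L_a=\begin{bmatrix}L\\ \Gamma\,[I_q\ \ 0]\end{bmatrix}.$$

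**Theorem 2** ([1, Thm. 2]). *Under Assumptions 1 and 2, Algorithm 2 has the following properties.*

1. *If $\operatorname{col}(\mathcal X,\mathcal Z,\mathcal U)$ has full row rank $(d+\delta)+(\mu+dq)+m$, then (7) is feasible.*
2. *For every solution of (7), $A_a+B_aK$ is Hurwitz, and the controller solves the problem of Section II-B.*

*Proof.* *Data.* Since $\Pi$ is onto, $P=\Pi\tilde P$ for some $\tilde P$. Add $\tilde Pw$ to (5) and start from $\Pi\zeta(0)=x(0)$, so that again $\Pi\zeta=x$. Then $\tilde\zeta=\zeta-\hat\zeta$ satisfies
$$\dot{\tilde\zeta}=F\tilde\zeta+(\tilde P-LQ)w,\qquad\rho=H\tilde\zeta+Qw.$$
As $m_S(\partial)w=0$, the signal $m_S(\partial)\tilde\zeta$ solves $\dot f=Ff$. Hence $m_F(\partial)m_S(\partial)\rho=0$. The polynomials $m_F$ and $m_S$ have no common root, so the entries of $\chi$ span the solutions of this equation. Thus $\rho=D\chi$ for some $D$, and (9) becomes $\dot{\mathcal Z}\mathcal Q=(A_a+B_aK)\mathcal P$.

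*Stabilizability.* Set
$$\bar A=\begin{bmatrix}A&0\\ \Gamma C_e&\Phi\end{bmatrix},\qquad\bar B=\begin{bmatrix}B\\0\end{bmatrix},\qquad\Pi_a=\begin{bmatrix}\Pi&0\\0&I\end{bmatrix}.$$
We recall the standard proof that $(\bar A,\bar B)$ is controllable. Let $[v_1\ v_2]\bar A=\lambda[v_1\ v_2]$ and $v_1B=0$. If $v_2\neq0$, then $v_2\Phi=\lambda v_2$ gives $\lambda\in\sigma(S)$. The row $[v_1\ \ v_2\Gamma]$ annihilates the matrix in Assumption 2, so $v_2\Gamma=0$. This contradicts the controllability of $(\Phi,\Gamma)$. Hence $v_2=0$, and then $v_1=0$ by Assumption 1 and (S4).

Choose $K_0$ with $\bar A+\bar BK_0$ Hurwitz. We have $\Pi_aA_a=\bar A\Pi_a$ and $\Pi_aB_a=\bar B$, and $A_a$ acts as $F$ on $\ker\Pi_a=\ker\Pi\times\{0\}$. The proof of Lemma 1(b) therefore shows that $A_a+B_aK_0\Pi_a$ is Hurwitz. Feasibility, the Hurwitz property of $A_a+B_aK$, and stability for $w=0$ now follow from (11) exactly as in Theorem 1.

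*Regulation.* For any closed-loop solution, $m_S(\partial)\operatorname{col}(x,\xi)$ solves the closed-loop equations with $w=0$, so it tends to zero. By (10), the first entry $\eta_{i1}$ of the $i$-th block of $\eta$ satisfies $m_S(\partial)\eta_{i1}=\omega e_i$. Hence $e\to0$. □

## VI. Design of Canonical Non-Minimal Realizations

It remains to produce $F$, $G$, $L$ without knowing the plant. Let $(\Lambda,\ell)$ be a controllable pair with $\Lambda\in\mathbb R^{r\times r}$ Hurwitz and $\ell\in\mathbb R^r$. Set $\Delta(s)=\det(sI-\Lambda)$. The tuning of [1] applies this filter to each entry of $\operatorname{col}(y,u)$:
$$F=I_{p+m}\otimes\Lambda,\qquad[L\ \ G]=I_{p+m}\otimes\ell,\qquad\mu=r(p+m).\tag{12}$$

We need two elementary observations. First, by (S1), the $r$ entries of $\Delta(s)(sI-\Lambda)^{-1}\ell$ are independent polynomials of degree less than $r$, hence a basis of such polynomials. Therefore
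$$\Delta(s)\,v\,(sI-F)^{-1}[L\ \ G]=[a(s)\ \ b(s)]\tag{13}$$
defines a linear bijection between the rows $v\in\mathbb R^{1\times\mu}$ and the pairs of polynomial rows $a$, $b$, with $p$ and $m$ entries, of degree less than $r$.

Second, $sI-A$ divides $s^kI-A^k$. So every polynomial row $c(s)=\sum_{k\le r}c_ks^k$ with $n$ entries satisfies
$$c(s)(sI-A)^{-1}=\Big(\sum_kc_kA^k\Big)(sI-A)^{-1}+g(s),\tag{14}$$
where $g$ is a polynomial row of degree less than $r$. For $c=aC$ with $a(s)=\sum_{k<r}a_ks^k$, the sum in parentheses is $\mathbf a\,\mathcal O_r$, where
$$\mathbf a=[a_0\ \cdots\ a_{r-1}],\qquad\mathcal O_r=\operatorname{col}(C,CA,\dots,CA^{r-1}).$$

### A. MIMO Output-Feedback Scenario

**Assumption 3.** All $p$ observability indices of $(C,A)$ equal $\nu$. Equivalently, $n=p\nu$ and $\mathcal O_\nu$ is invertible.

This covers state feedback ($\nu=1$) and observable single-output plants ($\nu=n$). The transfer matrices from $u$ to the plant state and to the filter state are
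$$T_x(s)=(sI-A)^{-1}B,\qquad T_\zeta(s)=(sI-F)^{-1}\big(LCT_x(s)+G\big).$$

**Lemma 2.** *Let Assumptions 1 and 3 hold, and take $r=\nu$ in (12). Then the rows of $T_\zeta$ are linearly independent, and $T_x=\Pi T_\zeta$ for exactly one constant matrix $\Pi$.*

*Proof.* Let $\mathcal V$ be the real vector space of all rows $\alpha T_x(s)+\beta(s)$, with $\alpha\in\mathbb R^{1\times n}$ and $\beta$ a polynomial row of degree less than $\nu$. Its dimension is at most $n+m\nu=\mu$. By (13) and (14), every $v\in\mathbb R^{1\times\mu}$ satisfies
$$\Delta\,vT_\zeta=aCT_x+b=\mathbf a\,\mathcal O_\nu T_x+(gB+b)\in\mathcal V.$$
Suppose that this row is zero. Then its strictly proper part $\mathbf a\,\mathcal O_\nu T_x$ is zero, so $\mathbf a\,\mathcal O_\nu=0$ by (S1). Hence $a=0$, then $b=0$, and so $v=0$.

The $\mu$ rows of $\Delta T_\zeta$ are thus independent, and therefore form a basis of $\mathcal V$. Applying (14) to the rows of $\Delta(s)I_n$ shows that the rows of $\Delta T_x$ lie in $\mathcal V$. Their coordinates in this basis are the rows of $\Pi$. □

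**Theorem 3** (cf. [1, Thms. 3 and 4]). *Let Assumptions 1 and 3 hold, and take $r=\nu$ in (12). Then (4) has exactly one solution $(\Pi,H)$. For this solution, $(F+LH,G)$ is controllable and $A-\Pi LC$ is similar to $I_p\otimes\Lambda$. In particular, (5) is a strong canonical non-minimal realization.*

*Proof.* *Existence and controllability.* Take $\Pi$ from Lemma 2 and set $H=C\Pi$. Since $CT_x=HT_\zeta$, the definition of $T_\zeta$ becomes
$$sT_\zeta=(F+LH)T_\zeta+G.\tag{15}$$
So $(sI-F-LH)^{-1}G=T_\zeta$ has independent rows, which is controllability by (S1). Multiply (15) by $\Pi$ and compare with $sT_x=AT_x+B$ to get
$$\big(\Pi(F+LH)-A\Pi\big)T_\zeta=B-\Pi G.$$
The left side is strictly proper and the right side is constant, so both vanish. Independence of the rows of $T_\zeta$ then gives (4).

*Uniqueness.* Let $(\Pi',H')$ solve (4), and set $T=(sI-F-LH')^{-1}G$. Then $(sI-A)\Pi'T=\Pi'G=B$, so $\Pi'T=T_x$. It follows that $(sI-F)T=LCT_x+G$, that is, $T=T_\zeta$. Lemma 2 gives $\Pi'=\Pi$, and hence $H'=H$.

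*Similarity.* Let $E=A-\Pi LC$. By (4), $E\Pi=\Pi F$, so $\Delta(E)\Pi=\Pi\Delta(F)=0$. As $\Pi$ is onto by Lemma 1, $\Delta(E)=0$. Let $C_1,\dots,C_p$ be the rows of $C$. Since $(C,E)$ is observable and $\Delta(E)=0$, the rows $C_iE^k$ with $0\le k<\nu$ span $\mathbb R^{1\times n}$. There are $p\nu=n$ of them, so they form a basis. In this basis, $E$ is block diagonal with $p$ copies of the companion matrix of $\Delta$. That matrix is similar to $\Lambda$, because $(\Lambda,\ell)$ is controllable. □

**Remark 1.** In [1], $\Lambda$ must have distinct eigenvalues. The proof above does not need this condition, which is also absent from the companion-form result of [7].

### B. Observability Index Estimation

To find $\nu$, Algorithm 3 of [1] increases $r$ until a data matrix loses rank. It uses a diagonal $\Lambda$ with distinct negative entries and a vector $\ell$ with nonzero entries, which form a controllable pair. Full rank at $r=\nu$ is a hypothesis on the experiment. The loss of rank beyond $\nu$ is automatic.

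**Theorem 4** (cf. [1, Thm. 5]). *Run (3), (12) on a trajectory of (1) from $\hat\zeta(0)=0$. Let $\chi(t)=e^{\Lambda t}\ell$, and let $\mathcal B$ be the batch of $\operatorname{col}(\chi,\hat\zeta)$. If $pr>n$, then*
$$\operatorname{rank}\mathcal B<r(p+m+1).$$
*Under Assumption 3, this applies to every $r\ge\nu+1$.*

*Proof.* Since $pr>n$, some $\mathbf a\ne0$ satisfies $\mathbf a\,\mathcal O_r=0$. By (14), $g=aC(sI-A)^{-1}$ is then a polynomial row of degree less than $r$. Set $b=-gB$, and let $v\neq0$ correspond to $(a,b)$ in (13).

Extend $u$ by zero after $\tau$, continue the solutions, and take Laplace transforms $\mathcal L$. This gives
$$\Delta\,v\,\mathcal L\hat\zeta=aC(sI-A)^{-1}\big(x(0)+B\,\mathcal Lu\big)+b\,\mathcal Lu=g\,x(0).$$
The right side is a polynomial of degree less than $r$, so it equals $\Delta\,h(sI-\Lambda)^{-1}\ell$ for some constant row $h$. Hence $v\hat\zeta(t)=h\chi(t)$ for all $t$, and $[-h\ \ v]\,\mathcal B=0$. □

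## VII. Example

Lemma 2 computes $\Pi$ by comparing coefficients. For the double integrator, $T_x=\operatorname{col}(s^{-2},s^{-1})$ and $C=[1\ \ 0]$. Let $(\Lambda,\ell)$ be the companion pair of $\Delta=(s+1)^2$ with $\omega=1$. Then
$$\Delta T_\zeta=\operatorname{col}(s^{-2},\,s^{-1},\,1,\,s),\qquad\Delta T_x=\operatorname{col}(s^{-2}+2s^{-1}+1,\ s^{-1}+2+s).$$
The entries of the first vector are visibly independent, and the second gives
$$\Pi=\begin{bmatrix}1&2&1&0\\0&1&2&1\end{bmatrix},\qquad A-\Pi LC=\begin{bmatrix}-2&1\\-1&0\end{bmatrix}.$$
The last matrix is similar to $\Lambda$, as Theorem 3 predicts.

## VIII. Conclusion

The guarantees of [1] for minimal plants and noise-free data rest on two facts. Given a canonical non-minimal realization, an unknown initial state of the plant amounts to an unknown initial state of the filter. Under a uniform observability index, the transfer functions to the filter states form a basis of a space that contains those to the plant states. The first fact yields the stabilization theorem, and the second supplies the realization that it requires.
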